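# Distribution Regression for Sequential Data: Exact Rates and Universality by Rewinding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distribution regression learns a scalar from the law of a random data stream. Lemercier et al. (2021) showed that linear functions of the *signature of the pathwise expected signature* (SES) approximate every weakly continuous function of a law on a compact set of Lipschitz paths. Their theorem gives no rate, and it excludes targets that depend on the flow of information, such as optimal stopping values. We remove both limitations. Applied to paths that are repeatedly rewound to a random time and resampled, the same features are universal for the adapted weak topology in continuous time, on every tight family of continuous processes with arbitrary filtrations. No higher rank signatures are needed. On 1-Lipschitz paths in $\mathbb R^d$, the worst-case error with $D$ features is asymptotic to $d/\log_2\log_2D$ for 1-Lipschitz functions of the law, and to $1/(2\log^*D)$ for 1-Lipschitz functions of the filtered process. No feature map improves either rate or either constant. The results extend to every concave modulus of continuity.

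## 1 INTRODUCTION

In *distribution regression* (DR) on sequential data, one label is attached to a whole population of streams. The label may be the price of an option in a market model, or the cost of a maintenance schedule in a model of machine wear. If the option can be exercised early, or the schedule can react to inspections, the label also depends on when information arrives.

Lemercier et al. (2021, Thms. 3.2 and 3.3) introduced a feature map (SES) and a kernel (KES) for DR. They proved that both are universal for weakly continuous functions of laws on a compact set of Lipschitz paths. Later work reached information-dependent labels by iterating conditional expectations and signatures (Bonnier et al., 2023; Salvi et al., 2021b; Horvath et al., 2023). These *higher rank* results are in discrete time, and for general filtrations the required rank grows with the number of time steps. In continuous time no finite rank determines optimal stopping values (Bartl et al., 2025, Remark 1.8).

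In this paper we show that the original features suffice if the paths are sampled differently, and we find their exact approximation power. Firstly, we prove that *rewinding* turns adapted weak convergence into ordinary weak convergence. This makes SES and KES universal for the adapted weak topology in continuous time, with tightness in place of compact support (Thms. 3.1, 3.2 and 3.4). Secondly, we determine the worst-case error of SES with its leading constant, in the original setting and in the adapted one. In both, SES is asymptotically optimal among all feature maps of the same size (Thm. 3.3).

### 1.1 Problem definition

The inputs range over a metric space $\mathcal K$, and the labels are values of an unknown $F:\mathcal K\to\mathbb R$. A *modulus* is a continuous, concave, nondecreasing function $\omega\not\equiv0$ on $[0,\infty)$ with $\omega(0)=0$. Let $H^\omega$ be the class of functions with $|F(p)-F(p')|\le\omega(\operatorname{dist}(p,p'))$. If $\mathcal K$ is compact, every continuous function belongs to some $H^\omega$.

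Features spanning a linear space $V$ have worst-case error
$$\operatorname{err}_\omega(V)=\sup_{F\in H^\omega}\ \inf_{Q\in V}\ \sup_{\mathcal K}|F-Q|.$$
The benchmark is the Kolmogorov width $w_\omega(D)=\inf_{\dim V\le D}\operatorname{err}_\omega(V)$. We ask when the error of SES tends to zero, and how it compares with $w_\omega(D)$.

We write $a\sim b$ for $a/b\to1$. The number $\log^*D$ counts how many times $\log_2$ must be applied to $D$ to reach a value at most $1$.

## 2 THEORETICAL BACKGROUND

### 2.1 Paths and iterated spaces of measures

Equip $\mathbb R^d$ with the maximum norm, and $\mathcal C=C([0,1],\mathbb R^d)$ with the supremum norm $\|\cdot\|$ and the metric $\mathsf d_0(x,y)=\|x-y\|\wedge2$. Let $\mathcal B\subset\mathcal C$ be the compact set of 1-Lipschitz paths started at $0$. On $\mathcal B$ the truncation at $2$ has no effect.

The path space $\mathcal X$ is either $\mathcal B$ or $\mathcal C$. We fix a continuous injection $\Lambda:\mathcal X\to\mathcal B$. It is the identity for $\mathcal X=\mathcal B$, and $(\Lambda x)_t=\int_0^t\tanh(x_u)\,du$, coordinatewise, for $\mathcal X=\mathcal C$.

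Put $\mathcal P^0=\mathcal X$. Let $\mathcal P^{j}=\mathcal P(\mathcal P^{j-1})$ be the space of probability measures on $\mathcal P^{j-1}$, with the Wasserstein-1 distance $\mathsf d_j$ induced by $\mathsf d_{j-1}$. All these spaces have diameter at most $2$. Hence, if $\nu\in\mathcal P^j$ is carried by $N$ points and $\hat\nu$ is the empirical measure of $b$ independent samples from $\nu$,
$$\mathbb E\,\mathsf d_j(\nu,\hat\nu)\le\sum_z\mathbb E|\nu(z)-\hat\nu(z)|\le\sqrt{N/b}.\tag{1}$$

### 2.2 The signature and the pathwise expected signature

The signature of a Lipschitz path has the coordinate $1$ at level $0$, and at level $j$ the coordinates
$$S(x)^{(i_1,\dots,i_j)}=\int_{0<t_1<\dots<t_j<1}dx^{(i_1)}_{t_1}\cdots dx^{(i_j)}_{t_j}.$$
We use three standard facts (Friz and Victoir, 2010).

- A product of coordinates of levels $j$ and $j'$ is a linear combination of coordinates of level $j+j'$. This is the *shuffle identity*.
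- Each coordinate is continuous under uniform convergence of paths with bounded Lipschitz constants.
- If $x^{(i)}$ is $\lambda_i$-Lipschitz for each $i$, then $|S(x)^{(i_1,\dots,i_j)}|\le\lambda_{i_1}\cdots\lambda_{i_j}/j!$.

For a law $\mu$ on paths with bounded Lipschitz constants, the expected signature is $\mathbb ES(\mu)=\int S\,d\mu$. The pathwise expected signature is the path $\Phi(\mu):t\mapsto\int S(x|_{[0,t]})\,\mu(dx)$. We write $\Phi^{\le n}$ for its levels $1,\dots,n$. The SES features are the coordinates of $S^{\le m}(\Phi^{\le n}(\mu))$, the signature of this path up to level $m$.

Signatures ignore translations and reparametrizations, so we always apply them to the path $t\mapsto(t,(\Lambda x)_t)$. A *signature polynomial of level $n$* is a linear combination of its signature coordinates of level at most $n$. It is a bounded continuous function of $x\in\mathcal X$.

### 2.3 Filtered processes

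A *filtered process* $\mathbb X$ consists of a probability space, a filtration $(\mathcal F_t)_{t\in[0,1]}$ satisfying the usual conditions, and an adapted process $X$ with paths in $\mathcal X$. We set $\mathcal F_t=\mathcal F_1$ for $t>1$. Any law on $\mathcal X$ defines a filtered process through its augmented natural filtration.

A coupling $\pi$ of the probability spaces of $\mathbb X$ and $\mathbb Y$ is *$\varepsilon$-bicausal at $t$* if $\mathcal F^{\mathbb Y}_t$ and $\mathcal F^{\mathbb X}_1$ are conditionally independent given $\mathcal F^{\mathbb X}_{t+\varepsilon}$, and likewise with $\mathbb X$ and $\mathbb Y$ exchanged. The first condition says that $\mathbb E_\pi[\zeta\mid\mathcal F_1^{\mathbb X}]$ is $\mathcal F^{\mathbb X}_{t+\varepsilon}$-measurable for every bounded $\mathcal F^{\mathbb Y}_t$-measurable $\zeta$. The adapted Wasserstein distance is
$$\mathcal{AW}(\mathbb X,\mathbb Y)=\inf\{\varepsilon+\mathbb E_\pi\mathsf d_0(X,Y):\ \pi\text{ is $\varepsilon$-bicausal at every }t\}.$$
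It is at most $2$, and at least the distance $\mathsf d_1$ between the laws. Identifying processes at distance zero gives a space $\mathrm{FP}(\mathcal X)$. Its topology is the *adapted weak topology*, which goes back to Hoover and Keisler (1984).

**Theorem 2.1** (Bartl et al., 2025, Thms. 1.5 and 1.10). *$\mathcal{AW}$ is a complete metric on $\mathrm{FP}(\mathcal X)$. A subset is relatively compact if and only if its laws are tight.*

### 2.4 Nested distributions

Given dates $1>s_1>\dots>s_r\ge0$, define
$$\nu_0=X,\qquad \nu_j=\operatorname{Law}(\nu_{j-1}\mid\mathcal F_{s_j})\in\mathcal P^j,\qquad \nu^s(\mathbb X)=\nu_{r+1}=\operatorname{Law}(\nu_r).$$

**Theorem 2.2** (Bartl et al., 2021, Sec. 3). *The infimum of $\mathbb E_\pi\mathsf d_0(X,Y)$ over couplings that are $0$-bicausal at $s_1,\dots,s_r$ equals $\mathsf d_{r+1}(\nu^s(\mathbb X),\nu^s(\mathbb Y))$.*

This is their discrete-time isometry, applied to a process that is constant for $r$ steps and equals the whole path at the last step.

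Suppose every interval $[t,t+\varepsilon]$ with $t\in[0,1]$ contains one of $1,s_1,\dots,s_r$. By the measurability form of causality, the couplings in Thm. 2.2 are then $\varepsilon$-bicausal at every $t$. Therefore
$$\mathcal{AW}(\mathbb X,\mathbb Y)\le\varepsilon+\mathsf d_{r+1}(\nu^s(\mathbb X),\nu^s(\mathbb Y)).\tag{2}$$

## 3 METHODS

Regard $E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$ as an orthogonal projection of $L^2(\mathcal F_1)$, and put
$$R=\int_0^1E_t\,dt.$$

**Definition 3.1.** The *rewound law* $\rho(\mathbb X)$ is the law of a sequence of paths $(X^0,X^1,\dots)$ such that
$$\mathbb E\prod_{j=0}^kf_j(X^j)=\langle1,\ f_0Rf_1R\cdots Rf_k1\rangle\tag{3}$$
for all $k$ and all bounded Borel $f_j$. On the right, $f_j$ acts as multiplication by $f_j(X)$. We call the numbers (3) *moments*, and write $\rho_k(\mathbb X)$ for the law of $(X^0,\dots,X^k)$.

This law exists. On $\Omega\times[0,1]$, the operator $R$ is conditional expectation given the optional $\sigma$-field, followed by integration in $t$. It therefore acts on random probability measures on Polish spaces. Put $\Theta_0=\delta_X$ and $\Theta_k=\delta_X\otimes R\Theta_{k-1}$. The measures $\rho_k=\mathbb E\Theta_k$ satisfy (3), and they are consistent because $R1=1$. Each $X^j$ has the law of $X$.

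> **Algorithm 1** Sampling from $\rho_k(\mathbb X)$
>
> 1. Simulate a scenario and record its path $X^0$.
> 2. For $j=1,\dots,k$, draw a uniform time in $[0,1]$. Keep the history of the current scenario up to that time, resimulate the rest, and record the new path $X^j$.
> 3. Output $(X^0,\dots,X^k)$. The rewinding times and the hidden states are discarded.

The output loses nothing about the filtered process (see Appendix A.3 for the proof).

**Theorem 3.1.** *The map $\rho$ is well defined and injective on $\mathrm{FP}(\mathcal X)$. Moreover, $\mathcal{AW}(\mathbb X_i,\mathbb X)\to0$ if and only if $\rho(\mathbb X_i)\to\rho(\mathbb X)$ weakly.*

### 3.1 A feature-based approach (rewound SES)

For $k\le\infty$, let $\hat\rho_k(\mathbb X)$ be the law of the stacked path
$$t\mapsto\big(t,\ (2^{-j}(\Lambda X^j)_t)_{0\le j\le k}\big).\tag{4}$$
For finite $k$, let $V_{k,n,m}$ be the span of the coordinates of $\mathbb X\mapsto S^{\le m}(\Phi^{\le n}(\hat\rho_k(\mathbb X)))$. The number of these coordinates satisfies
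$$D(k,n,m)\le(2+(k+1)d)^{nm}.\tag{5}$$
For $k=0$ and $\mathcal X=\mathcal B$, they are the time-augmented features of Lemercier et al. (2021).

**Lemma 3.1.** *Call (3) a signature moment of type $(k,n)$ if $f_0,\dots,f_k$ are signature polynomials whose levels sum to at most $n$. Every polynomial of degree at most $m$ in such moments belongs to $V_{k,n,m}$.*

*Proof.* By the shuffle identity, $\prod_jf_j(X^j)$ is a linear combination of signature coordinates of (4) of level at most $n$. The moment is thus an affine function of the total increment of $\Phi^{\le n}(\hat\rho_k)$. That increment is the first level of the signature of $\Phi^{\le n}(\hat\rho_k)$, so a second use of the shuffle identity gives the claim. ∎

**Theorem 3.2.** *Let $\mathcal K\subset\mathrm{FP}(\mathcal X)$ be closed with tight laws, and let $F:\mathcal K\to\mathbb R$ be continuous for the adapted weak topology. For every $\varepsilon>0$ there are $k,n,m$ and $Q\in V_{k,n,m}$ with*
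$$\sup_{\mathbb X\in\mathcal K}|F(\mathbb X)-Q(\mathbb X)|<\varepsilon.$$
*If $F$ depends only on the law of $X$, one can take $k=0$.*

*Proof.* By Thm. 2.1, $\mathcal K$ is compact. So $F$ is a uniform limit of Lipschitz functions, and these extend to Lipschitz functions on $\mathrm{FP}(\mathcal X)$. Apply Prop. A.3(b) with large $r$ and $A_0$, and with a quantizer of small distortion from Lemma A.2(b).

If $F$ depends only on the law, it factors through a continuous function on the compact set of laws. The same argument then applies with Prop. A.3(a). ∎

The last assertion contains the SES theorem of Lemercier et al. (2021) for time-augmented paths in $\mathbb R^d$ started at $0$. The next theorem gives the exact rates. Let $e_\omega(D)$ be the smallest value of $\operatorname{err}_\omega(V_{k,n,m})$ subject to $D(k,n,m)\le D$, with $k=0$ when the inputs are laws.

**Theorem 3.3.** *Let $\mathcal X=\mathcal B$ and let $\omega$ be any modulus.*

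*(i) On $\mathcal K=(\mathcal P(\mathcal B),\mathsf d_1)$, as $D\to\infty$,*
$$e_\omega(D)\sim w_\omega(D)\sim\frac12\,\omega\Big(\frac{2d}{\log_2\log_2D}\Big).$$

*(ii) On $\mathcal K=(\mathrm{FP}(\mathcal B),\mathcal{AW})$, as $D\to\infty$,*
$$e_\omega(D)\sim w_\omega(D)\sim\frac12\,\omega\Big(\frac1{\log^*D}\Big).$$

*(iii) As $k\to\infty$,*
$$\sup\{\mathcal{AW}(\mathbb X,\mathbb Y):\mathbb X,\mathbb Y\in\mathrm{FP}(\mathcal B),\ \rho_k(\mathbb X)=\rho_k(\mathbb Y)\}\sim\frac1{\log^*k}.$$

*Proof.* Let $\tau_D$ denote the argument of $\omega$ in (i) or (ii). Concavity gives $\omega((1+o(1))\tau_D)\sim\omega(\tau_D)$.

*Upper bounds.* By Cor. A.4, an admissible space $V_{k,n,m}$ approximates every 1-Lipschitz function within some $e\sim\tau_D/2$. Let $L\ge0$ be a supergradient of $\omega$ at $2e$ and put $c=\omega(2e)-2Le$, so that $\omega(t)\le c+Lt$. For $F\in H^\omega$, the function
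$$G(p)=\frac c2+\inf_{p'}\{F(p')+L\operatorname{dist}(p,p')\}$$
is $L$-Lipschitz and within $c/2$ of $F$. Hence $e_\omega(D)\le c/2+Le=\omega(2e)/2$.

*Lower bounds.* By Prop. A.6, there are more than $D$ points $p_i\in\mathcal K$ at mutual distance at least some $\tau\sim\tau_D$. If $\dim V\le D$, there are numbers $c_i$ with $\sum|c_i|=1$ and $\sum c_iQ(p_i)=0$ for all $Q\in V$. Set $F(p_i)=\frac12\omega(\tau)\operatorname{sign}c_i$. Since $\omega\circ\operatorname{dist}$ is a metric, $F$ extends to an element of $H^\omega$. For every $Q\in V$ we have $\sum c_i(F-Q)(p_i)=\omega(\tau)/2$. Thus $\omega(\tau)/2\le w_\omega(D)\le e_\omega(D)$.

Part (iii) is Cor. A.4(iii) together with Prop. A.6(iii). ∎

Both rates are very slow. The theorem shows that this reflects the size of the target classes, since no other choice of features does asymptotically better.

### 3.2 A kernel-based approach (rewound KES)

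Let $\mathcal T$ be the separable Hilbert space of square-summable families indexed by the signature coordinates of (4) with $k=\infty$. Put $\Psi_k(\mathbb X)=\mathbb ES(\hat\rho_k(\mathbb X))$, with the missing coordinates set to zero when $k<\infty$.

**Theorem 3.4.** *The map $\Psi_\infty:\mathrm{FP}(\mathcal X)\to\mathcal T$ is continuous and injective. For $\sigma>0$, the kernel*
$$K(\mathbb X,\mathbb Y)=\exp\big(-\sigma^2\|\Psi_\infty(\mathbb X)-\Psi_\infty(\mathbb Y)\|^2_{\mathcal T}\big)$$
*is universal on every closed set $\mathcal K\subset\mathrm{FP}(\mathcal X)$ with tight laws.*

*Proof.* Each coordinate of $\Psi_\infty$ is the integral of a bounded continuous function against $\rho$, so it is continuous by Thm. 3.1. The coordinates of (4) are $\lambda_i$-Lipschitz with $\sum\lambda_i^2=1+4d/3$. The factorial bounds of Sec. 2.2 therefore have sum of squares
$$C_d=\sum_{j\ge0}(1+4d/3)^j/(j!)^2<\infty.$$
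Continuity in $\mathcal T$ follows by dominated convergence.

By Stone–Weierstrass on $\mathcal B^{k+1}$, the expected signature determines the law of $(\Lambda X^0,\dots,\Lambda X^k)$. As $\Lambda$ is a continuous injection between Polish spaces, it also determines $\rho_k$. Injectivity now follows from Thm. 3.1.

Finally, a Gaussian kernel composed with a continuous injection of a compact metric space into a separable Hilbert space is universal (Christmann and Steinwart, 2010, Thm. 2.2). ∎

For natural filtrations, one rewind already gives the right topology (see Appendix A.3).

**Theorem 3.5.** *If $\mathbb X$ has its natural filtration and $\rho_1(\mathbb X_i)\to\rho_1(\mathbb X)$ weakly, then $\mathcal{AW}(\mathbb X_i,\mathbb X)\to0$. Consequently $\|\Psi_1(\mu)-\Psi_1(\mu')\|_{\mathcal T}$ metrizes the adapted weak topology on every tight set of laws.*

### 3.3 Evaluating the kernel

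The inner product $\langle\Psi_k(\mathbb X),\Psi_k(\mathbb Y)\rangle$ is the mean of the ordinary signature kernel between independent stacked paths. That kernel solves the Goursat problem of Salvi et al. (2021a). Existing implementations of SES and KES can therefore be run on the paths (4) without change.

**Remark.** The average signature of $N$ independent stacked paths is an unbiased estimator of $\Psi_k$. Its mean squared error in $\mathcal T$ is at most $C_d/N$, whatever the process and the value of $k$. Rewinding does require a simulator. Some access beyond independent trajectories is unavoidable, because these reveal only the law of $X$.

## 4 RELATED WORK

**Higher rank signatures.** Bonnier et al. (2023) metrize the adapted topology of each rank in discrete time, and their Remark 1 describes obstacles in continuous time. Salvi et al. (2021b) and Horvath et al. (2023, Thm. 2.14 and Remark 2.16) develop the corresponding DR methods. These are the closest predecessors of Thms. 3.2 and 3.4. Bartl et al. (2025, Thm. 1.1) show that the first prediction process gives the adapted weak topology for natural filtrations. Thm. 3.5 replaces that measure-valued process by a pair of paths.

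**Approximation by signatures.** Universality beyond compact sets is studied by Chevyrev and Oberhauser (2022) and Cuchiero et al. (2023). Truncation rates are studied by Horvath et al. (2026) and Abi Jaber et al. (2026). The targets in these approximation results are functions of a single path. We know of no earlier counterpart of Thm. 3.3.

**Borrowed techniques.** The rewinding step resembles the shooting move of transition path sampling (Dellago et al., 1998). Branching simulation for optimal stopping is due to Broadie and Glasserman (1997), and Azarmehr et al. (2026) study rewinding of partially observed Markov chains. The operator $I-R$ is a time operator in the sense of Misra et al. (1979).

Lemma A.1 uses the probabilistic reading of signatures of monotone paths from Chang et al. (2017), and Prop. A.3(a) is Bernstein's construction. The net in Lemma A.2 is that of Kolmogorov and Tikhomirov (1959). The passage from Lipschitz functions to $H^\omega$ follows Korneichuk (1991). Lemma A.5 is a Gilbert–Varshamov argument, and similar packings of Wasserstein spaces appear in Berger and Bochi (2021).

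## 5 EXAMPLES

### 5.1 Optimal stopping

Let $\varphi$ be a bounded, continuous, non-anticipative payoff. The value $\sup_\tau\mathbb E\varphi(X,\tau)$ over stopping times is continuous on $\mathrm{FP}(\mathcal C)$ (Bartl et al., 2025, Thm. 1.6). The Itô processes started at $0$ with coefficients bounded by $1$ have tight laws. By Thm. 3.2, applied to their closure, one linear function of rewound SES features prices this payoff to any given accuracy in all these models at once, whatever their filtrations.

### 5.2 The date of an announcement

Let $\xi$ be a fair sign revealed at time $u\in[0,1/2]$, and let $X_t=\xi\,(t-1/2)^+$. The law of $X$ does not depend on $u$, so the original features are constant on this family.

For the payoff $X_\tau-\tau/4$, it is optimal to stop at $u$ if $\xi=-1$ and at $1$ otherwise. The value is $(1-u)/8$. Since $R\xi=(1-u)\xi$, it equals $\frac12\mathbb E[X^0_1X^1_1]$, which belongs to $V_{1,2,1}$.

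## 6 CONCLUSION

Rewinding makes SES and KES universal for functions of filtered processes in continuous time. On Lipschitz paths, SES attains the Kolmogorov width asymptotically, for laws and for filtered processes. These results concern worst-case approximation. They do not address the size of the regression coefficients or the number of labelled groups needed. Faster rates for structured targets, such as optimal stopping values, are a natural next question.

## A PROOFS

### A.1 Quantizing paths with signature polynomials

**Lemma A.1.** *For each $n$ there are finitely many nonnegative signature polynomials $p_w$ of level $n$ on $\mathcal B$, summing to $1$, and paths $y_w\in\mathcal C$, such that*
$$\sum_wp_w(x)\|x-y_w\|\le8d^2/\sqrt n\qquad(x\in\mathcal B).$$

*Proof.* Let $v$ range over the $2d$ signed basis vectors of $\mathbb R^d$, and put $M^v_t=(t+v\cdot x_t)/(2d)$. These functions are nondecreasing, with
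$$\sum_vM^v_t=t,\qquad d\sum_vvM^v_t=x_t.$$
Draw $n$ independent pairs $(T_i,v_i)$ with $\mathbb P(T_i\le t,v_i=v)=M^v_t$, and read the letters $v_i$ in increasing order of $T_i$. The word $w$ appears with probability
$$p_w(x)=n!\int_{t_1<\dots<t_n}dM^{w_1}_{t_1}\cdots dM^{w_n}_{t_n},$$
which is a signature polynomial of level $n$.

Let $y_w$ interpolate linearly the values $y_w(j/n)=\frac dn\sum_{i\le j}w_i$. It is $d$-Lipschitz. Put
$$\hat M^v_t=\tfrac1n\#\{i:T_i\le t,\ v_i=v\},\qquad \Delta=\sum_v\|\hat M^v-M^v\|.$$
For the sampled word, $y_w(\sum_v\hat M_t^v)=d\sum_vv\hat M^v_t$. The argument on the left is within $\Delta$ of $t$, and the right side is within $d\Delta$ of $x_t$. Hence $\|x-y_w\|\le2d\Delta$.

Apply the Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990) to the variables equal to $T_i$ if $v_i=v$ and to $2$ otherwise. It gives $\mathbb P(\|\hat M^v-M^v\|>u)\le2e^{-2nu^2}$. Integrating in $u$ and summing over $v$ yields $\mathbb E\Delta\le4d/\sqrt n$. ∎

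A *quantizer of level $n$* is a finite set $Z\subset\mathcal X$ together with nonnegative signature polynomials $(\kappa_z)_{z\in Z}$ of level $n$ that sum to $1$. Its *distortion* at a law $\mu$ is
$$\operatorname{dis}(\mu)=\int\sum_z\kappa_z(x)\,\mathsf d_0(x,z)\,\mu(dx).$$

**Lemma A.2.** *(a) For each integer $\ell\ge1$ there is a $2/\ell$-separated set $Z\subset\mathcal B$ of $2^{d\ell}$ paths. For $\mathcal X=\mathcal B$ and each $n$, it carries a quantizer of level $n$ with distortion at most $1/\ell+16d^2/\sqrt n$ at every law.*

*(b) For every tight set of laws on $\mathcal X$ there are quantizers whose distortion is uniformly as small as desired.*

*Proof.* In both parts we assign a path $z(w)$ to each word $w$ and put $\kappa_z(x)=\sum_{w:z(w)=z}p_w(\Lambda x)$.

(a) Let $Z$ consist of the paths started at $0$ whose coordinates have constant slope $\pm1$ on each interval $[i/\ell,(i+1)/\ell]$. Two such paths are $2/\ell$ apart at the end of the first interval on which they differ.

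The set $Z$ is also a $1/\ell$-net of $\mathcal B$, as we check in one coordinate. If $|x-z|\le1/\ell$ at a grid point, one of the two slopes preserves this bound at the next grid point. Between the two points $x-z$ is monotone, so the bound holds there too.

Let $z(w)\in Z$ be nearest to $y_w$. Then $\|x-z(w)\|\le2\|x-y_w\|+1/\ell$, and Lemma A.1 applies.

(b) Choose a compact set $\mathcal X_0$ of mass at least $1-\varepsilon$ under all the laws. Since $\Lambda$ is a homeomorphism from $\mathcal X_0$ onto its image, there is $C$ with $\mathsf d_0(x,z)\le\varepsilon+C\|\Lambda x-\Lambda z\|$ on $\mathcal X_0$. Let $z(w)\in\mathcal X_0$ minimize $\|\Lambda z-y_w\|$. For $x\in\mathcal X_0$ we then have $\|\Lambda x-\Lambda z(w)\|\le2\|\Lambda x-y_w\|$. So the distortion is at most $3\varepsilon+16Cd^2/\sqrt n$. ∎

### A.2 The approximation bound

**Proposition A.3.** *Fix a quantizer $(Z,\kappa)$ of level $n_0$.*

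*(a) For every 1-Lipschitz $F$ on $\mathcal P(\mathcal X)$ and every $m\ge1$, there is $Q\in V_{0,n_0,m}$ with*
$$|F(\mu)-Q(\mu)|\le\operatorname{dis}(\mu)+\sqrt{|Z|/m}\qquad\text{for all }\mu.$$

*(b) Let $r\ge1$ and $A_0\ge\max(|Z|,5)$ be integers, and put $A_j=2^{A_{j-1}^4}$. There are $k,m\le A_{r+2}$ and $n\le n_0A_r$ with the following property. For every 1-Lipschitz $F$ on $\mathrm{FP}(\mathcal X)$, some polynomial $Q$ of degree at most $m$ in signature moments of type $(k,n)$ satisfies*
$$|F(\mathbb X)-Q(\mathbb X)|\le\frac1{2r}+\operatorname{dis}(\operatorname{Law}X)+\frac3{A_0}\qquad\text{for all }\mathbb X.$$
*In particular $Q\in V_{k,n,m}$.*

*Proof of (a).* Put $P_z=\int\kappa_z\,d\mu$ and
$$Q(\mu)=\sum_{z\in Z^m}F\Big(\frac1m\sum_i\delta_{z_i}\Big)\prod_iP_{z_i}.$$
The measure $\sum_zP_z\delta_z$ is within $\operatorname{dis}(\mu)$ of $\mu$. Now apply (1) and Lemma 3.1. ∎

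*Proof of (b).* Since $\mathcal{AW}\le2$, we may subtract a constant and assume $|F|\le1$. Put
$$A=A_{r+1},\qquad J=A^{10},\qquad\eta=\frac1{J(r+1)^2}.$$

**Step 1: reduction to $r$ dates.** Let $s=(s_1,\dots,s_r)$ range over the $J^r$ tuples with
$$s_j\in1-\frac j{r+1}+\{0,\eta,\dots,(J-1)\eta\}.$$
We will average over $s$ at the end. The gaps between $0,s_r,\dots,s_1,1$ are positive and at most $\frac1{r+1}+\frac1{(r+1)^2}\le\frac1r$. On $\mathcal P^{r+1}$ define
$$G_s(\zeta)=\frac1{2r}+\inf_{\mathbb Y}\{F(\mathbb Y)+\mathsf d_{r+1}(\zeta,\nu^s(\mathbb Y))\}.$$
This function is 1-Lipschitz and $|G_s|\le4$. By (2), at $\zeta=\nu^s(\mathbb X)$ the infimum lies between $F(\mathbb X)-1/r$ and $F(\mathbb X)$. Thus
$$|G_s(\nu^s(\mathbb X))-F(\mathbb X)|\le\frac1{2r}.\tag{6}$$

**Step 2: nested sampling.** For $1\le j\le r+1$, let $b_j=A_{j-1}^3$ and $Z_j=Z_{j-1}^{b_j}$, where $Z_0=Z$. By induction $|Z_j|\le A_j$. Each $z\in Z_j$ defines a point $\iota z\in\mathcal P^j$, namely $\iota z=z$ for $j=0$ and $\iota z=b_j^{-1}\sum_i\delta_{\iota z_i}$ for $j\ge1$.

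With the convention $E_{s_{r+1}}=\mathbb E$, define random probability vectors on $Z_j$ by
$$q^0_z=\kappa_z(X),\qquad q^j_z=\prod_{i=1}^{b_j}E_{s_j}q^{j-1}_{z_i}.$$
Let $\epsilon_j=\mathbb E\sum_zq^j_z\,\mathsf d_j(\nu_j,\iota z)$, so that $\epsilon_0=\operatorname{dis}(\operatorname{Law}X)$. The random measure
$$\sum_{y\in Z_{j-1}}E_{s_j}\big[q_y^{j-1}\delta_{\nu_{j-1}}\big]\otimes\delta_{\iota y}$$
couples $\nu_j$ with $\bar\nu_j=\sum_y(E_{s_j}q^{j-1}_y)\delta_{\iota y}$, at expected cost $\epsilon_{j-1}$. Under the weights $q^j$, the point $\iota z$ is an empirical measure of $b_j$ independent samples from $\bar\nu_j$. By (1),
$$\epsilon_j\le\epsilon_{j-1}+1/A_{j-1}.$$
Hence $\epsilon_{r+1}\le\epsilon_0+2/A_0$.

Put $m=b_{r+1}\le A$ and $P^s_y=\mathbb Eq^r_y$ for $y\in Z_r$. Define the polynomial
$$B_s(P)=\sum_{z\in Z_{r+1}}G_s(\iota z)\prod_{i=1}^mP_{z_i}.$$
Since $q^{r+1}_z=\prod_iP^s_{z_i}$ and $G_s$ is 1-Lipschitz,
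$$|G_s(\nu^s(\mathbb X))-B_s(P^s)|\le\operatorname{dis}(\operatorname{Law}X)+2/A_0.\tag{7}$$

**Step 3: writing a tree as a word of operators.** Let $W_z^0$ be multiplication by $\kappa_z(X)$. For $1\le j\le r$ and $z\in Z_j$, put
$$W^j_z=\big(E_{s_j}W^{j-1}_{z_1}\big)\cdots\big(E_{s_j}W^{j-1}_{z_{b_j}}\big).$$
This is a word whose letters are multiplications and projections. Its length satisfies $L_0=1$ and $L_j=b_j(1+L_{j-1})$, so $L_j\le A_j$.

The word $W^{j-1}_y$ involves only dates later than $s_j$. It therefore commutes with multiplication by any bounded $\mathcal F_{s_j}$-measurable variable $\chi$. By induction on $j$,
$$E_{s_j}W^{j-1}_y\chi=\chi\,E_{s_j}q^{j-1}_y,\qquad W^j_z1=q^j_z.$$
In particular $P^s_z=\langle1,W^r_z1\rangle$.

Consider an occurrence of $E_{s_j}$ in $W^r_z$. It is followed by a block $W_y^{j-1}$, and then either by nothing or by a letter $E_{s_i}$ with $i\ge j$. In the evaluation of $W_z^r1$, this occurrence thus acts on a vector of the form
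$$\chi\,q_y^{j-1},\qquad0\le\chi\le1,\quad\chi\text{ is }\mathcal F_{s_j}\text{-measurable}.\tag{8}$$
The index $y$ is determined by $z$ and the occurrence. The variable $q^{j-1}_y$ does not depend on $s_j$.

**Step 4: replacing projections by polynomials in $R$.** The filtration is a spectral resolution of $R$. Indeed, with $E_{0-}=0$, Fubini's theorem gives $R=\int_{[0,1]}(1-u)\,dE_u$.

Let $h=A^5\eta^{-2}$, an integer not exceeding $A^{29}$. Define polynomials $g_t$ of degree at most $h$ by
$$g_t(1-u)=\mathbb P\big(\operatorname{Bin}(h,u)\le h(t+\eta/2)\big),\qquad u\in[0,1].$$
Then $0\le g_t\le1$ on $[0,1]$. By Chebyshev's inequality,
$$|g_t(1-u)-1_{u\le t}|\le A^{-5}+1_{t<u\le t+\eta}.$$
So $g_t(R)$ is a contraction of $L^2$, and
$$\|(g_t(R)-E_t)\xi\|_2\le A^{-5}\|\xi\|_2+\|(E_{t+\eta}-E_t)\xi\|_2.\tag{9}$$

Form $\tilde W_z$ from $W^r_z$ by replacing each $E_{s_j}$ with $g_{s_j}(R)$. Put $\tilde P^s_z=\langle1,\tilde W_z1\rangle\in[-1,1]$. Expanding the polynomials and using $R1=1$ shows that $\tilde P_z^s$ is a linear combination of signature moments of type $(k,n)$, where
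$$k=hL_r\le A^{30}\le A_{r+2},\qquad n=n_0L_r.$$
The coefficients do not depend on $\mathbb X$.

To compare $\tilde P^s_z$ with $P^s_z$, replace the projections one at a time from left to right. All letters are contractions, and the letters to the right of the one being replaced are still unchanged. By (8) and (9), each replacement changes the value by at most
$$A^{-5}+\|(E_{s_j+\eta}-E_{s_j})q_y^{j-1}\|_2.$$
Fix the other dates and let $s_j$ run over its $J$ values. The vectors inside the norm are orthogonal martingale increments of one variable bounded by $1$. Their norms therefore have average at most $J^{-1/2}=A^{-5}$. Consequently
$$\operatorname{avg}_s|\tilde P^s_z-P^s_z|\le2L_rA^{-5}\le2A^{-4}.$$

**Step 5: conclusion.** Let $Q=\operatorname{avg}_sB_s(\tilde P^s)$. All entries of $P^s$ and $\tilde P^s$ lie in $[-1,1]$, so
$$\operatorname{avg}_s|B_s(\tilde P^s)-B_s(P^s)|\le4\,|Z_{r+1}|\,m\cdot2A^{-4}\le8A^{-2}\le1/A_0.$$
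Adding (6) and (7) gives the bound. Lemma 3.1 gives $Q\in V_{k,n,m}$. ∎

**Corollary A.4.** *Let $\mathcal X=\mathcal B$.*

*(i) Some $V_{0,n,m}$ with at most $D$ features approximates every 1-Lipschitz function on $\mathcal P(\mathcal B)$ within $(1+o(1))\,d/\log_2\log_2D$.*

*(ii) Some $V_{k,n,m}$ with at most $D$ features approximates every 1-Lipschitz function on $\mathrm{FP}(\mathcal B)$ within $(1+o(1))/(2\log^*D)$.*

*(iii) If $\rho_k(\mathbb X)=\rho_k(\mathbb Y)$, then $\mathcal{AW}(\mathbb X,\mathbb Y)\le(1+o(1))/\log^*k$, uniformly in $\mathbb X,\mathbb Y$.*

*Proof.* (i) Use Lemma A.2(a) and Prop. A.3(a) with $n=\ell^4$ and $m=\ell^42^{d\ell}$. The error is $1/\ell+O(\ell^{-2})$. By (5), $\log_2\log_2D(0,n,m)\le d\ell+O(\log\ell)$. So we can take $\ell\sim d^{-1}\log_2\log_2D$.

(ii) Use Lemma A.2(a) and Prop. A.3(b) with $r\ge2$, $\ell=r^2$, $n_0=r^4$ and $A_0=2^{dr^2}$. The error is $1/(2r)+O(r^{-2})$. Here $k,n,m\le A_{r+2}$, so (5) gives $D(k,n,m)\le A_{r+3}$. Since $A_j^5\le2^{A_{j-1}^5}$,
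$$\log^*A_{r+3}\le r+3+\log^*(A_0^5)=r+o(r).$$
So we can take $r\sim\log^*D$ with $A_{r+3}\le D$.

(iii) In the same way, take $r\sim\log^*k$ with $A_{r+2}\le k$, and approximate $F=\mathcal{AW}(\cdot,\mathbb Y)$. The approximant takes the same value at $\mathbb X$ and $\mathbb Y$. Hence $F(\mathbb X)\le1/r+O(r^{-2})$. ∎

### A.3 Injectivity and continuity of rewinding

*Proof of Thm. 3.1.* Let $\pi$ be $\varepsilon$-bicausal at every $t$, and put $\mathcal G_t=\mathcal F^{\mathbb X}_t\vee\mathcal F^{\mathbb Y}_t$. Let $\xi$ and $\zeta$ be bounded by $1$ and measurable for $\mathcal F_1^{\mathbb X}$ and $\mathcal F_1^{\mathbb Y}$ respectively.

Causality gives $\mathbb E_\pi[\xi\mid\mathcal F^{\mathbb X}_{t+\varepsilon}\vee\mathcal F^{\mathbb Y}_t]=E^{\mathbb X}_{t+\varepsilon}\xi$. Conditioning on $\mathcal G_t$ yields
$$\|\mathbb E_\pi[\xi\mid\mathcal G_t]-E_t^{\mathbb X}\xi\|_2\le\|(E^{\mathbb X}_{t+\varepsilon}-E^{\mathbb X}_t)\xi\|_2.$$
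The square of the right side is $\|E^{\mathbb X}_{t+\varepsilon}\xi\|_2^2-\|E^{\mathbb X}_t\xi\|_2^2$, whose integral over $[0,1]$ is at most $\varepsilon$. The same holds for $\zeta$. Therefore
$$\|R^{\mathbb X}\xi-R^{\mathbb Y}\zeta\|_2\le\|\xi-\zeta\|_2+2\sqrt\varepsilon.$$
By induction, for $|f_j|\le1$ the moments (3) of $\mathbb X$ and $\mathbb Y$ differ by at most
$$2k\sqrt\varepsilon+\sum_j\|f_j(X)-f_j(Y)\|_{L^2(\pi)}.$$
For Lipschitz $f_j$, the infimum of this bound over $(\varepsilon,\pi)$ tends to zero with $\mathcal{AW}(\mathbb X,\mathbb Y)$. Such moments determine $\rho$, so $\rho$ is well defined on $\mathrm{FP}(\mathcal X)$. If $\mathbb X_i\to\mathbb X$, the measures $\rho(\mathbb X_i)$ are tight because their marginals are. Hence they converge weakly to $\rho(\mathbb X)$.

Conversely, suppose $\rho(\mathbb X_i)\to\rho(\mathbb X)$. The laws of the processes are then tight. By Lemma A.2(b) and Prop. A.3(b), for any $\varepsilon>0$ the function $\mathcal{AW}(\cdot,\mathbb X)$ is within $\varepsilon$ of a polynomial $Q$ in signature moments, at $\mathbb X$ and at every $\mathbb X_i$. As $Q(\mathbb X_i)\to Q(\mathbb X)$, we obtain $\limsup_i\mathcal{AW}(\mathbb X_i,\mathbb X)\le2\varepsilon$. A constant sequence gives injectivity. ∎

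*Proof of Thm. 3.5.* Write $E^i_t$ and $R_i$ for the operators of $\mathbb X_i$. Fix $f\in C_b(\mathcal X)$ and put
$$\alpha_i(t)=\|E^i_tf(X_i)\|_2^2,\qquad\alpha(t)=\|E_tf(X)\|_2^2.$$
If $\phi\in C_b(\mathcal X)$ depends only on the path up to $t$, then $\alpha_i(t)\ge\mathbb E[(2f\phi-\phi^2)(X_i)]$. Let $i\to\infty$ and optimize over $\phi$. For $t>0$ this gives
$$\liminf_i\alpha_i(t)\ge\|\mathbb E[f(X)\mid X_u,\ u\le t]\|_2^2\ge\alpha(t-),$$
where the second inequality uses the natural filtration. Since $\alpha$ is monotone, $\alpha(t-)=\alpha(t)$ almost everywhere.

On the other hand, $\int\alpha_i=\langle f,R_if\rangle\to\langle f,Rf\rangle=\int\alpha$ by hypothesis. The functions are uniformly bounded, so $\alpha_i\to\alpha$ in $L^1([0,1])$. As $R^2=\int_0^12(1-t)E_t\,dt$, it follows that $\|R_if\|_2\to\|Rf\|_2$. Expanding the square now shows that
$$\|R_if(X_i)-\phi(X_i)\|_2\to\|Rf(X)-\phi(X)\|_2\qquad\text{for all }\phi\in C_b(\mathcal X).$$
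The limit can be made arbitrarily small, because $X$ generates $\mathcal F_1$ up to null sets.

Thus, in a moment (3) with bounded continuous $f_j$, the last factor $Rf_k$ can be replaced by some $\phi$ with arbitrarily small asymptotic error. This lowers $k$ by one. By induction all these moments converge. Tightness gives $\rho(\mathbb X_i)\to\rho(\mathbb X)$, and Thm. 3.1 applies.

For the last assertion, the proof of Thm. 3.4 shows that the expected signature is a weakly continuous and injective function of $\rho_1$. On a tight set, convergence of $\Psi_1$ is therefore equivalent to convergence of $\rho_1$. ∎

### A.4 Packings

**Lemma A.5.** *Let $\Gamma$ be a $\tau$-separated set of $N$ points, and let $a\ge2$ be an integer such that $4^a$ divides $N$. Then there are $2^{N/4^a}$ probability measures on $\Gamma$ at mutual Wasserstein distance at least $(1-1/a)\tau$.*

*Proof.* Put $q=4^a$ and $l=N/q$, and identify $\Gamma$ with $\{1,\dots,l\}\times\{1,\dots,q\}$. A word in $\{1,\dots,q\}^l$ agrees in at least $l/a$ positions with at most $2^lq^{l-l/a}=2^{-l}q^l$ words. A greedy choice therefore gives $2^l$ words, any two of which agree in fewer than $l/a$ positions. Take the uniform measures on their graphs. Any coupling of two of them moves mass at least $1-1/a$ by distance at least $\tau$. ∎

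**Proposition A.6.** *(i) $\mathcal P(\mathcal B)$ contains more than $D$ points at mutual distance at least $(1-o(1))\,2d/\log_2\log_2D$.*

*(ii) $\mathrm{FP}(\mathcal B)$ contains more than $D$ points at mutual distance at least $(1-o(1))/\log^*D$.*

*(iii) There are $\mathbb X,\mathbb Y\in\mathrm{FP}(\mathcal B)$ with $\rho_k(\mathbb X)=\rho_k(\mathbb Y)$ and $\mathcal{AW}(\mathbb X,\mathbb Y)\ge(1-o(1))/\log^*k$.*

*Proof.* (i) Apply Lemma A.5 to the set in Lemma A.2(a), with $a=\lceil\sqrt\ell\,\rceil$. For large $\ell$ this gives $2^{2^{d\ell-2a}}$ measures at mutual distance at least $(1-1/a)\,2/\ell$. Take the least $\ell$ with $d\ell-2a>\log_2\log_2D$.

For (ii) and (iii), let $r>2^{17}$ and $\beta=2^{17}/r$. Let $\Gamma_0\subset\mathcal B$ consist of the $2^{16}$ paths with first coordinate
$$t\mapsto i\,2^{-16}(t-1+\beta)^+,\qquad1\le i\le2^{16},$$
and all other coordinates zero. These paths are $2/r$-separated and vanish until time $1-\beta$.

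Put $a_0=4$ and $a_{j+1}=4^{a_j-1}\ge2^{a_j}$. Repeated use of Lemma A.5 gives sets $\Gamma_{j+1}\subset\mathcal P(\Gamma_j)$ with $|\Gamma_j|=16^{a_j}$. Since $\sum_j1/a_j\le1/2$, every $\Gamma_j$ is $1/r$-separated.

For $\zeta\in\mathcal P(\Gamma_r)$, define a filtered process $\mathbb X_\zeta$ as follows. Draw $\gamma_r$ from $\zeta$, and then successively draw $\gamma_{j-1}$ from $\gamma_j$. The filtration reveals $\gamma_j$ at time $s_j=(1-\beta)(1-j/r)$, for $0\le j\le r$. The path is $X=\gamma_0$. It is adapted because it vanishes until $s_0$. For the dates $s_1,\dots,s_r$ we have $\nu_j=\gamma_j$ and $\nu^s(\mathbb X_\zeta)=\zeta$.

If $\varepsilon<(1-\beta)/r$, then $\mathcal F_{s_j+\varepsilon}=\mathcal F_{s_j}$. An $\varepsilon$-bicausal coupling of two such processes is then $0$-bicausal at these dates. By Thm. 2.2, whenever $\zeta$ and $\zeta'$ have disjoint supports,
$$\mathcal{AW}(\mathbb X_\zeta,\mathbb X_{\zeta'})\ge\min\Big\{\frac{1-\beta}r,\ \mathsf d_{r+1}(\zeta,\zeta')\Big\}=\frac{1-\beta}r.\tag{10}$$

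(ii) Take $r=\log^*D$. Then $|\Gamma_r|>D$, and (10) applies to the Dirac measures on $\Gamma_r$.

(iii) Take $r=\log^*k$. Then $a_r\ge2^{2^k}>4(k+1)$, so $|\Gamma_r|>|\Gamma_0|^{k+1}$. The measures $\rho_k(\mathbb X_{\delta_\gamma})$, for $\gamma\in\Gamma_r$, are probability vectors on $\Gamma_0^{k+1}$. They therefore satisfy a nontrivial linear relation, whose coefficients sum to zero. Normalizing its positive and negative parts gives $\zeta$ and $\zeta'$ with disjoint supports.

The map $\zeta\mapsto\rho_k(\mathbb X_\zeta)$ is affine, because $\gamma_r$ is $\mathcal F_0$-measurable and is never resampled. Hence $\rho_k(\mathbb X_\zeta)=\rho_k(\mathbb X_{\zeta'})$, and (10) completes the proof. ∎
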